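# Aggregating Inconsistent Pairwise Information: Local Amalgamation Classes of Bounded VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every pair among $n$ items carries a label, such as the winner of a comparison, a same-or-different verdict, or a measured distance. The task is to make the labels consistent by changing as few of them as possible. We give one randomized algorithm that has a constant expected approximation ratio for every notion of consistency with three properties. Consistency can be checked on $r$ items at a time; any two consistent ways of adding an item can be combined; and the sets on which two such ways differ have VC-dimension at most $d$. The ratio depends only on $r$ and $d$, even if there are infinitely many labels. For a fixed finite label set the algorithm runs in polynomial time. In general it makes $n^{O(r)}$ calls to subroutines that check and combine labels. The theorem covers rankings, clusterings, interval relations, group synchronization, ultrametrics, tree metrics, and Euclidean, spherical and hyperbolic distances in fixed dimension. It also covers partitions into an unknown number of clusters that each carry such a structure.

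Key Words and Phrases: Approximation algorithms, feedback arc set, correlation clustering, distance fitting, amalgamation, VC-dimension

## 1. Introduction

Many kinds of structure are observed one pair at a time. A ranking is observed through games between two players, a clustering through judgments of similarity, and an evolutionary tree or a molecule through distances. Some observations are wrong, so the data as a whole usually describes no structure of the intended kind. We then look for a structure that contradicts as few observations as possible.

Ailon, Charikar and Newman [2008] found that two such problems, feedback arc set in tournaments and correlation clustering, are approximated within a factor of 3 by one pivoting algorithm. In both cases they bound the cost by a packing of inconsistent triangles. Linear orders and equivalence relations are quite different objects, so their result raises a general question. What must a notion of consistency satisfy for complete pairwise data to be repairable at a cost proportional to its local contradictions?

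We give a sufficient condition that refers only to the ways of adding one item to a consistent structure. For rankings and clusterings there are few such ways, at most $m+1$ when the structure has $m$ items. Moreover, two items added separately can always be added together. We show that these two features, suitably generalized, are enough whenever consistency can be checked locally.

1.1. PREVIOUS WORK. Problems of this kind have mostly been treated one at a time. Bansal et al. [2004] gave the first constant factor for correlation clustering. For ranking, the constant factor of Ailon et al. [2008] was followed by the approximation scheme of Kenyon-Mathieu and Schudy [2007]. Méot et al. [2023] studied unique games on complete graphs, which include synchronization over finite groups.

Cohen-Addad et al. [2022] considered numerical labels. They proved that the natural pivoting algorithm for ultrametrics can lose a factor of $\Omega(\log n)$ under every choice of pivots, and they obtained a constant factor by a different method. Charikar and Gao [2024] improved that constant, and Kipouridis [2023] extended the result to tree metrics. For general metrics, a factor of 6.174 was recently obtained by $\ell_1$ minimization [arXiv:2612.20704]. The approximability of the Euclidean problem is studied by Fan [2026] and in [arXiv:2612.07493].

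The general results that we know have a different scope. Removal and repair theorems for hereditary properties [Alon and Shapira 2008; Austin and Tao 2010] allow an additive error of $\varepsilon n^2$. Karpinski and Schudy [2009] obtain multiplicative guarantees for fragile dense constraint problems, where every item takes one of a bounded number of values. Local checkability alone does not make modification problems approximable: see Bliznets et al. [2018] for edge deletion and completion.

1.2. OUR RESULTS. We consider notions of consistency with the following properties, which are defined precisely in Section 2.

- (L) *Locality.* A labeling is consistent if and only if it is consistent on every set of at most $r$ items.
- (A) *Amalgamation.* If $u$ and $v$ have each been added consistently to the same structure, then some label for the pair $uv$ makes the whole consistent.
- (D) *Bounded dimension.* For every consistent structure, the sets on which two ways of adding an item differ have VC-dimension at most $d$.

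Under these assumptions, our algorithm ANCHOR-INSERT has an expected approximation ratio that depends only on $r$ and $d$ (Theorem 3.1). Its analysis also gives an approximate min–max theorem. The minimum number of changes is within a constant factor of the maximum number of inconsistent sets of at most $r$ items, no two of which share a pair. This statement becomes false if either (A) or (D) is dropped.

Table I lists some cases. For finite label sets, (D) holds whenever the number of ways to add an item is polynomial in the size of the structure.

TABLE I. SOME CLASSES SATISFYING (L), (A) AND (D)

| Structure | Label of a pair | $r$ | Bound on $d$ |
|---|---|---|---|
| Ranking | winner | 3 | 2 |
| Clustering | same or different | 3 | 2 |
| Circular ranking | winner | 4 | 8 |
| $k$ time points per item | all comparisons | 3 | $O(k\log 2k)$ |
| Elements of a group | quotient | 3 | 1 |
| Ultrametric | distance | 3 | 8 |
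| Tree metric | distance | 4 | 11 |
| Points of $\mathbb R^k$, $\mathbb S^k$ or $\mathbb H^k$ | distance | $k+3$ | $k+1$ |
| Clusters, each from a class with parameters $r_0,d_0$ | label, or "unrelated" | $\max(r_0,3)$ | $\max(d_0+1,2)$ |

The last row includes joint clustering and synchronization, and the recovery of an unknown number of rigid bodies from corrupted distances. We know of no earlier worst-case constant factor for these two problems.

The contribution is the general theorem. Its constant is large, and it does not improve the ratios of the specialized algorithms above. It does not cover general metrics or partial orders, for which (D) fails.

The algorithm marks a set of suspect pairs and freezes a random set of *anchors* that contains no suspect pair. It then inserts the other items one by one, and uses (A) to replace the labels that it cannot keep. The replacements are arbitrary, so each may force further changes later. The main point of the analysis is that this effect does not compound. We bound the cost of an insertion without reference to the number of earlier changes. If an item had many unrelated conflicts that the anchors could not prevent, then amalgamation would produce more ways of adding it than (D) allows.

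Section 3 presents the algorithm and reduces its analysis to one lemma, which we prove in Sections 4 and 5. Section 6 verifies Table I, Section 7 examines the hypotheses, and Section 8 lists open problems.

## 2. Preliminaries and Definitions

Let $\Sigma$ be a finite or infinite set of labels with an involution, called the converse. A *labeling* $X$ of a finite set assigns a label $X(u,v)$ to every ordered pair of distinct points, where $X(v,u)$ is the converse of $X(u,v)$. We fix a class $\mathcal C$ of *consistent* labelings. It is closed under renaming points and contains the labelings of at most one point. We write $A+u$ for $A\cup\{u\}$.

An *extension* of a consistent labeling of $A$ is a map $\tau:A\to\Sigma$ such that adding a new point with labels $\tau$ preserves consistency. A *difference set* of the labeling is a set $\{a\in A:\tau(a)\ne\tau'(a)\}$, where $\tau$ and $\tau'$ are extensions.

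*Definition 2.1.* Let $r\ge2$ and $d\ge0$ be integers. The class $\mathcal C$ is an *$(r,d)$-class* if the following hold.

- (L) A labeling is consistent if and only if all its restrictions to at most $r$ points are consistent.
- (A) Let $u\ne v$ lie outside $A$. Any consistent labelings of $A+u$ and $A+v$ that agree on $A$ extend to a consistent labeling of $A+u+v$.
- (D) The difference sets of every consistent labeling form a family of VC-dimension at most $d$.

By (L), restrictions of consistent labelings are consistent. Property (A) is the strong form of the amalgamation property of Fraïssé [1954].

—$\mathcal C$-REPAIR. The input is a labeling $X$ of a set $V$ of $n$ points. The output is a consistent labeling $Y$ of $V$. Its cost is the number of unordered pairs on which it differs from $X$, and $C^{OPT}$ denotes the minimum cost.

The algorithm accesses $\mathcal C$ through two subroutines. One tests a labeling of at most $r$ points. The other returns some label promised by (A), and we assume nothing about its choice. For a fixed class with finite $\Sigma$, the first is a table lookup and the second tries every label.

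LEMMA 2.2. *Consistent labelings of two sets that agree on their intersection extend to a consistent labeling of their union.*

PROOF. Let $A$ be the intersection, and let $u_1,u_2,\dots$ and $v_1,v_2,\dots$ be the other points of the two sets. Label the pairs $u_iv_j$ in lexicographic order, applying (A) over $A\cup\{u_1,\dots,u_{i-1},v_1,\dots,v_{j-1}\}$. By induction, this set is consistent with each of $u_i$ and $v_j$. □

Besides Chernoff bounds, we use two classical results. Sauer's lemma [Sauer 1972] says that a family of VC-dimension at most $d$ has at most $(m+1)^d$ traces on a set of $m$ points. Kakutani's theorem [Kakutani 1941] concerns a nonempty compact convex set $\Delta\subseteq\mathbb R^N$ and a map $\Phi$ from $\Delta$ to its nonempty convex subsets. If $\Phi$ has a closed graph, then $\mu\in\Phi(\mu)$ for some $\mu$.

## 3. The Algorithm

The algorithm uses a constant $\delta=\delta(r,d)\in(0,1)$, chosen in Section 4. Adjacency, degrees and independent sets always refer to the graph $F$ built in step 1. We write $N(\cdot)$ and $N[\cdot]$ for its open and closed neighborhoods.

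```
ANCHOR-INSERT(X)

1. Greedily choose a maximal family of inconsistent sets of at
   most r points, no two of which share a pair.
   Let F consist of all pairs inside these sets.

2. Draw independent uniform ξ(w) in [0,1] for all w in V.
   Mark w if ξ(w)·deg(w) ≤ δ.
   Let B (the anchors) consist of the marked points w that have
   no marked neighbor of degree at least deg(w).
   For s = 1,2,4,... let B_s = {b in B : ξ(b) ≤ δ/s}.

3. For v not in B, let s(v) be the least power of two that is at
   least deg(v) and at least the degree of every marked neighbor.

4. Set I = B, and let Y equal X on B.
   For every v not in B, in nondecreasing order of s(v):
      Call a subset S of I \ N(v) a conflict if |S| ≤ r-1 and
        S+v is inconsistent when labeled by Y inside S and X at v.
      Choose a maximal family of conflicts that are pairwise
        disjoint outside B_s(v).
      Let R_v be the set of their points outside B_s(v).
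      Copy X to Y on the pairs from v to I \ (N(v) ∪ R_v).
      Label the other pairs from v to I, one at a time, by (A).
      Add v to I.

   Return Y.
```

Step 2 is the selection rule of Luby [1986] with a smaller marking probability. The set $B$ is independent and contains every point of degree zero.

THEOREM 3.1. *For all $r,d$ there is a constant $c(r,d)$ such that the following holds for every $(r,d)$-class $\mathcal C$. ANCHOR-INSERT returns a consistent labeling after $n^{O(r)}$ steps and subroutine calls. Its expected cost is at most $c(r,d)\,p$, where $p\le C^{OPT}$ is the number of sets chosen in step 1.*

We first record what the algorithm preserves.

LEMMA 3.2. *The following statements hold.*

1. *$X$ is consistent on every independent set.*
2. *Every conflict contains a point outside $B$, and $Y$ is always consistent on $I$.*
3. *When a point $v$ with $s(v)=s$ is about to be inserted, $Y$ agrees with $X$ on every pair in $I$ that meets $B_s$ and is not in $F$.*

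PROOF. By (L), an inconsistent independent set contains one of at most $r$ points. That subset could have been added in step 1, which proves (1).

If $S\subseteq B\setminus N(v)$, then $S+v$ is independent and $Y=X$ on $S$, so $S$ is not a conflict. Thus every conflict has a point outside $B_{s(v)}$, and by maximality it meets $R_v$. By (L), the copied labels make $(I\setminus(N(v)\cup R_v))+v$ consistent. Each application of (A) adds one more point of $I$ to this consistent set. This proves (2) by induction.

For (3), pairs inside $B$ are never changed. Any other point $u\in I$ has $s(u)\le s$, so $B_s\subseteq B_{s(u)}$, and $R_u$ avoids $B_s$. □

For $v\notin B$, let $T_v$ be the minimum size of a set that avoids $B_{s(v)}$ and meets every conflict at the insertion of $v$. Then $|R_v|\le(r-1)T_v$. Let $T(v,s)$ equal $T_v$ if $v\notin B$ and $s(v)=s$, and zero otherwise. The next lemma is proved in Sections 4 and 5.

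LEMMA 3.3. *There is a constant $c_1=c_1(r,d)$ such that*
$$E[\,T(v,s)\mid\xi(h)\,]\le c_1s$$
*for every point $v$, every power of two $s$, and every point $h$ of degree at most $s$.*

PROOF OF THEOREM 3.1. Consistency follows from Lemma 3.2, and the running time is immediate. Every solution changes a pair inside each set chosen in step 1, so $p\le C^{OPT}$. Also $|F|\le\binom r2p$.

For a point $h$ of positive degree, let $\hat s(h)<2\deg(h)$ be the least power of two that is at least $\deg(h)$. If $v\notin B$, then $s(v)=\hat s(h)$ for $h=v$ or for some marked neighbor $h$ of $v$. Put $T_v=0$ for $v\in B$. For $v$ of positive degree, Lemma 3.3 gives
$$E[T_v]\le c_1\hat s(v)+\sum_{h\in N(v)}\frac{\delta}{\deg(h)}\,c_1\hat s(h)\le4c_1\deg(v).$$
Inserting $v$ changes at most $\deg(v)+|R_v|$ pairs. The expected cost is therefore at most $2|F|(1+4rc_1)$. □

The theorem extends to weights that satisfy probability constraints, by the rounding argument of Bansal et al. [2004]. In this version each pair $e$ has a finitely supported distribution $w_e$ on labels, and $Y$ costs $\sum_e(1-w_e(Y(e)))$.

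COROLLARY 3.4. *For every $(r,d)$-class, and with the same subroutines, the weighted problem has an expected $(1+2c(r,d))$-approximation.*

PROOF. Give each pair a most likely label, and run ANCHOR-INSERT on the resulting labeling $X$. Let $Y^*$ be optimal, with weighted cost $W$. The weighted cost of $X$ is at most $W$. Wherever $Y^*$ differs from $X$ it pays at least $1/2$, so there are at most $2W$ such pairs. The algorithm thus makes at most $2c(r,d)W$ changes in expectation, and each adds at most 1 to the cost. □

## 4. Guarding a Distribution with Anchors

We choose constants, depending only on $r$ and $d$, in the following order. Take $m\ge2$ such that
$$\binom m{d+1}>r^{d+1}(m+1)^d. \tag{1}$$
Put $\varepsilon=1/(2mr^m)$ and $\gamma=\varepsilon/(2mr)$. Take a multiple $t\ge r$ of $m$ such that
$$\varepsilon t/m\ge16\qquad\text{and}\qquad2(2t+1)^d\,2^{-\gamma t}\le2^{-8}. \tag{2}$$
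Finally, put $\delta=1/(768t)$ and $\lambda_0=\max\{8t(2t+r),\,2r/\delta,\,4m^2r\}$.

In this section and the next, fix $v,s,h$ as in Lemma 3.3 and an integer $\lambda\ge\lambda_0$. Condition on $\xi(h)$, and on $\xi(w)$ for all $w$ of degree greater than $s$. This determines the sets
$$P=\{b\in B:\deg(b)>s\},$$
$$U=\{u:\deg(u)\le s\text{ and }u\text{ has no marked neighbor of degree}>s\}.$$
We have $P\subseteq B_s$, and no edge of $F$ joins $P$ to $P\cup U$. We may assume that $v\in U$, since otherwise $T(v,s)=0$. If $v$ is inserted with $s(v)=s$, then $I\subseteq P\cup U$ at that time.

Patterns describe what $Y$ might look like on a conflict.

*Definition 4.1.* A *pattern* is a consistent labeling $Q$ whose point set $V(Q)$ consists of $P$ and at most $r-1$ points of $U$, and which agrees with $X$ on all pairs that meet $P$. The pattern *passes* a set $Z\subseteq U$ if

- (i) no edge of $F$ joins $Z$ to $V(Q)\cup Z$, and
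- (ii) some consistent labeling of $V(Q)\cup Z$ extends $Q$ and agrees with $X$ on all pairs that meet $Z$.

Otherwise it *fails* $Z$.

The set $Z$ may overlap $V(Q)$. A pattern that passes $Z$ passes all its subsets. Passing a tuple means passing the set of its entries.

A distribution $\nu$ on $U$ is *spread* if $\nu(w)\le1/(\lambda s)$ for all $w$. In that case, every point $u$ of degree at most $s$ satisfies
$$\nu(N(u))\le1/\lambda\qquad\text{and}\qquad\nu(N[u])\le2/\lambda. \tag{3}$$
Let $f(Q,\nu)$ be the probability that $Q$ fails a tuple of $m$ independent draws from $\nu$. A tuple $Z\in U^t$ is a *guard* for $\nu$ if every pattern $Q$ that passes $Z$ has $f(Q,\nu)\le\varepsilon$.

The next proof adapts the double-sampling argument for $\varepsilon$-nets [Haussler and Welzl 1987]. The input need not have bounded dimension, so we apply (D) only on an independent set.

LEMMA 4.2. *If $\nu$ is spread, then $t$ independent draws from $\nu$ form a guard with probability at least $1-2^{-8}$.*

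PROOF. Draw two independent $t$-tuples $Z$ and $Z'$, and put $A=P\cup Z\cup Z'$. Let $\mathcal E$ be the event that $A$ is independent and that some difference set of $X$ restricted to $A$ contains at least $\gamma t$ entries of $Z'$ and no entry of $Z$.

Swap the $i$th entries of $Z$ and $Z'$ with probability $1/2$, independently for each $i$. This preserves both the distribution and the set $A$. By (D) and Sauer's lemma, there are at most $(2t+1)^d$ traces to consider. Each has the required position with probability at most $2^{-\gamma t}$. Hence $\Pr[\mathcal E]\le(2t+1)^d2^{-\gamma t}$. By (2), it suffices to show that $\Pr[\mathcal E\mid Z]\ge1/2$ whenever $Z$ is not a guard.

Fix such a $Z$, and a pattern $Q$ that passes $Z$ and has $f(Q,\nu)>\varepsilon$. Split $Z'$ into $t/m$ tuples of length $m$. By Chebyshev's inequality and (2), with probability at least $3/4$ the pattern fails at least $\varepsilon t/(2m)$ of them. By (3), except with probability $2t(2t+r)/\lambda\le1/4$, the entries of $Z'$ are distinct, pairwise nonadjacent, and outside $N[V(Q)\cup Z]$. Suppose that both events occur.

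Put $O=V(Q)\setminus(P\cup Z)$. By (i), the set $A$ is independent, and so is $A+u$ for every $u\in O$. The labeling of $V(Q)\cup Z$ given by (ii) agrees with $X$ on $P\cup Z$. By Lemma 2.2, we may combine it with $X$ on $A$ to get a consistent labeling $L$ of $A\cup O$.

For each $u\in O$, both $L(u,\cdot)$ and $X(u,\cdot)$ are extensions of $X$ on $A$. Their difference set $D_u$ avoids $Z$. If one of the $m$-tuples avoids every $D_u$, then $L$ shows that $Q$ passes it. So each failed tuple meets some $D_u$. Since $|O|<r$, one of these sets contains at least $\gamma t$ entries of $Z'$, and $\mathcal E$ occurs. □

LEMMA 4.3. *There are positive constants $c_2,c_3$, depending only on $r$ and $d$, with the following property. Fix a spread distribution $\nu$ and a set $C\ni h$ of at most $r$ points of degree at most $s$. Given any values of $\xi$ on $C$, the probability that $B_s$ contains no guard for $\nu$ is at most $c_2e^{-c_3\lambda}$.*

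PROOF. Give each point $w$ of degree at most $s$ an independent Poisson process of rate 1. For $w\notin C$, generate $\xi(w)$ as $1-e^{-x}$, where $x$ is the first arrival of its process. The processes of the points of $C$ are unrelated to $\xi$.

Call $[0,\delta\lambda\nu(w)]$ the *window* of $w$. If $w\notin C$ has an arrival in its window, then $\xi(w)\le\delta/s$. List the owners of all window arrivals in random order. We may regard this list as the first $M$ terms of an infinite sequence $z_1,z_2,\dots$ of independent draws from $\nu$, where $M$ is an independent Poisson variable of mean $\delta\lambda$. Except with probability $e^{-\delta\lambda/8}+e^{-\delta\lambda/3}$,
$$\delta\lambda/2\le M\le2\delta\lambda. \tag{4}$$

Call a point $u\notin C$ with $1\le\deg(u)\le s$ *active* if it has an arrival $x$ outside its window with $1-e^{-x}\le\delta/\deg(u)$. These events are independent of each other and of the window arrivals, and $u$ is active with probability at most $\delta/\deg(u)$. Let $W$ consist of $N[C]$ and all points $w$ that have an active neighbor of degree at least $\deg(w)$. Then
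$$\nu(W)\le\nu(N[C])+\sum_{u\text{ active}}\nu\bigl(\{w\in N(u):\deg(w)\le\deg(u)\}\bigr).$$
The first term is at most $2r/\lambda\le\delta$. The sum has independent terms in $[0,1/\lambda]$. Its mean is at most $\delta$, because each $w$ contributes at most $\delta\nu(w)$. So $\nu(W)\le3\delta$ except with probability $e^{-\delta\lambda/3}$. Condition on such a set $W$.

Split the start of the sequence into $k=\lfloor\delta\lambda/(2t)\rfloor$ batches of $t$ terms. A batch can have four defects:

- (a) it is not a guard;
- (b) it meets $W$;
- (c) one of its terms is adjacent to an earlier term;
- (d) one of its terms is adjacent to a later term of index at most $2\delta\lambda$.

Given all earlier batches, each of (a), (b) and (c) has probability at most $2^{-8}$. This follows from Lemma 4.2, inequality (3), and $3\delta t=2^{-8}$. The same bound holds for (d), given all terms after the batch. A fixed defect therefore occurs in at least $k/4$ batches with probability at most $2^k2^{-8k/4}=2^{-k}$. So, except with probability $4\cdot2^{-k}$, some batch has no defect.

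Suppose that (4) holds and that $w$ belongs to such a batch. Then $w\notin C$, so $\xi(w)\le\delta/s$ and $w$ is marked. Suppose that $w$ has a marked neighbor $u$ with $\deg(u)\ge\deg(w)$. Since $w\in U\setminus N[C]$, we have $\deg(u)\le s$ and $u\notin C$. Then $u$ is active or has a window arrival. The first case gives defect (b), and the second gives (c) or (d). Hence $w\in B_s$, and the batch is a guard inside $B_s$. □

## 5. Confining the Conflicts

We now show that a suitable guard confines all conflicts to a small set. The algorithm may not release points of $B_s$, so we also need a version for conflicts that contain a prescribed set $K$ of anchors.

Let $K\subseteq U\setminus N[v]$ be independent, and put $K^+=K\cup P$. Let $\mathcal D_K$ be the family of patterns $Q$ such that

- $V(Q)$ contains $K$ and avoids $N[v]$;
- $Q$ agrees with $X$ on every pair that meets $K^+$ and is not in $F$; and
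- adding $v$ to $Q$ with the labels of $X$ gives an inconsistent labeling.

The *petal* of $Q$ is $V(Q)\setminus K^+$. It is nonempty, because $K^++v$ is independent. Among patterns with the same point set that pass the same sets, we keep one representative. This makes $\mathcal D_K$ finite and affects none of the statements below.

Let $\Delta_K$ be the polytope of distributions $\mu$ on $\mathcal D_K$ under which every point lies in the petal with probability at most $1/(\lambda s)$. For $\mu\in\Delta_K$, draw $Q$ from $\mu$ and then a uniform point of its petal. The distribution $\nu_\mu$ of this point is spread.

LEMMA 5.1. *Every $\mu\in\Delta_K$ satisfies $E_{Q\sim\mu}[f(Q,\nu_\mu)]>\varepsilon$.*

PROOF. Suppose not, and draw $Q_1,\dots,Q_m$ independently from $\mu$. A *transversal* of a family of petals chooses one point from each.

A uniform transversal of the petals other than that of $Q_i$ consists of $m-1$ independent draws from $\nu_\mu$. So $Q_i$ fails it with probability at most $\varepsilon$. Given the patterns, each particular transversal is chosen with probability at least $r^{-m}$. The probability that some $Q_i$ fails some transversal of the other petals is thus at most $mr^m\varepsilon=1/2$. The probability that some two petals intersect is at most $m^2r/\lambda\le1/4$.

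We may therefore fix $Q_1,\dots,Q_m$ with disjoint petals, such that each passes every transversal of the others. By (i), every transversal of all $m$ petals forms an independent set together with $K^++v$.

*Claim.* Let $J\subseteq\{1,\dots,m\}$, and choose any point $z_i$ in the $i$th petal for each $i\notin J$. These choices can be completed to a transversal $z$ such that $X$ on $z$ has an extension that differs from $X(v,\cdot)$ exactly on $\{z_i:i\in J\}$.

To prove the claim, start with $A=K^+\cup\{z_i:i\notin J\}$, labeled by $X$, and with its extension $\tau=X(v,\cdot)$. Process the indices $i\in J$ in any order.

The pattern $Q_i$ passes $A\setminus K^+$. This gives a consistent labeling of $A\cup V(Q_i)$ that extends $Q_i$ and agrees with $X$ on $A$. Use Lemma 2.2 to combine it with the labeling of $A+v$ given by $\tau$. Since $Q_i\in\mathcal D_K$, the resulting labels from $v$ to $V(Q_i)$ cannot all agree with $X$. They do agree on $K^+$, so they disagree at some point $z_i$ of the petal.

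Add $z_i$ to $A$, record its label from $v$ in $\tau$, and discard the rest of the petal. The labels from $z_i$ to $A\setminus K^+$ are those of $X$, by (ii). So are its labels to $K^+$, since $z_i$ has no neighbor there. Thus the enlarged set $A$ is again labeled by $X$, and $\tau$ is again an extension. After the last index, restricting to $z$ proves the claim.

Now choose a uniform transversal $z$ of all the petals. Note that $X(v,\cdot)$ is itself an extension of $X$ on $z$. By the claim, for each $J$ of size $d+1$, the set $\{z_i:i\in J\}$ is a difference set with probability at least $r^{-(d+1)}$. So some transversal has at least $\binom m{d+1}r^{-(d+1)}$ difference sets. By (1) this exceeds $(m+1)^d$, which contradicts (D) and Sauer's lemma. □

LEMMA 5.2. *There is a set $H(K)\subseteq U\setminus(N[v]\cup K)$ of size at most $r\lambda s$ for which one of the following holds.*

1. *$H(K)$ meets the petal of every $Q\in\mathcal D_K$.*
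2. *For some spread distribution $\nu_K$, the set $H(K)$ meets the petal of every $Q\in\mathcal D_K$ with $f(Q,\nu_K)\le\varepsilon$.*

PROOF. The uniform distribution on $\lambda s$ patterns with disjoint petals belongs to $\Delta_K$. So if $\Delta_K$ is empty, the union of a maximal family of disjoint petals satisfies case 1.

Otherwise, for $\mu\in\Delta_K$ define
$$\Phi(\mu)=\{\mu'\in\Delta_K:E_{Q\sim\mu'}[f(Q,\nu_\mu)]\le\varepsilon\}.$$
The expectation is linear in $\mu'$ and polynomial in $\mu$. Thus $\Phi$ has convex values and a closed graph. By Lemma 5.1 it has no fixed point, so Kakutani's theorem implies that $\Phi(\mu^*)$ is empty for some $\mu^*$.

Put $\nu_K=\nu_{\mu^*}$. The patterns with $f(Q,\nu_K)\le\varepsilon$ do not include $\lambda s$ with disjoint petals, since the uniform distribution on those would lie in $\Phi(\mu^*)$. The union of a maximal family of disjoint petals of these patterns satisfies case 2. □

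Both $H(K)$ and $\nu_K$ are determined by $X,F,P,U,v,K,s$ and $\lambda$. They depend neither on the remaining randomness nor on the labels that the algorithm chooses.

PROOF OF LEMMA 3.3. Define a rooted tree whose nodes carry independent subsets of $U\setminus N[v]$. The root carries $\emptyset$. A node $K$ with $|K|<r-2$ has a child $K+b$ for every $b\in H(K)$ such that $K+b$ is independent. Call a node *live* if $K\subseteq B_s$. Call it *bad* if it is live and either

- $H(K)$ contains more than $\lambda$ points of $B_s$, or
- case 2 of Lemma 5.2 applies and $B_s$ contains no guard for $\nu_K$.

We first bound the probability of a bad node. Put $p_b=\delta/s$ for $b\ne h$, and $p_h=1$. The event that $\xi(b)\le\delta/s$ for all $b\in K$ has probability at most $\prod_{b\in K}p_b$. Since $\sum_{b\in H(K)}p_b\le\delta r\lambda+1\le\lambda$, these products sum to at most $\lambda^{r-1}$ over the tree.

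Condition on any values of $\xi$ on $K$. The first way of being bad has probability at most $(\delta r\lambda)^\lambda/\lambda!\le(e\delta r)^\lambda\le2^{-\lambda}$. The second is bounded by Lemma 4.3 with $C=K+h$. Hence
$$\Pr[\text{some node is bad}]\le\lambda^{r-1}\bigl(2^{-\lambda}+c_2e^{-c_3\lambda}\bigr). \tag{5}$$

Suppose that no node is bad. Then there are at most $\lambda^{r-1}$ live nodes. For each of them, let $Z_K\subseteq B_s$ be a guard for $\nu_K$ in case 2, and let $Z_K$ be empty in case 1. Put
$$H^*=\bigcup_{K\text{ live}}\bigl(H(K)\cup N(Z_K)\bigr)\setminus B_s.$$
This set has at most $\lambda^{r-1}(r\lambda+t)s$ points. We show that it meets every conflict $S$ that arises if $v$ is inserted with $s(v)=s$.

Let $Q$ be the restriction of $Y$ to $S\cup P$, and choose a deepest live node $K$ with $K\subseteq S$. By Lemma 3.2, $Q\in\mathcal D_K$. If $S$ contains a neighbor of $Z_K$, then that neighbor lies outside the independent set $B$, and so it belongs to $H^*$.

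Otherwise, Lemma 3.2(3) shows that $Q$ passes $Z_K$, with $Y$ providing the labeling in (ii). By the definition of a guard and Lemma 5.2, the petal of $Q$ contains a point $b\in H(K)$. Suppose that $b\in B_s$. Since $S$ has a point outside $B$, we have $|K+b|\le r-2$. Then $K+b$ is a deeper live node contained in $S$, a contradiction. Thus $b\in H^*$.

We conclude that, for every integer $\lambda\ge\lambda_0$, the probability that $T(v,s)>\lambda^{r-1}(r\lambda+t)s$ is bounded by (5). The threshold grows polynomially in $\lambda$, while (5) decays exponentially. Summing over $\lambda$ bounds the conditional expectation of $T(v,s)$ by $c_1s$, where $c_1$ depends only on $r$ and $d$. Averaging over $\xi$ on the points of degree greater than $s$ completes the proof. □

## 6. Applications

We allow distinct items to be at distance zero. For real labels, running times count arithmetic operations, comparisons and square roots at unit cost. Spherical and hyperbolic distances are given by their cosines and hyperbolic cosines. For group labels, we count group operations and equality tests.

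THEOREM 6.1. *Every class in Table I is an $(r,d)$-class with the stated parameters. For fixed $k$, its repair problem has a constant expected approximation ratio in polynomial time in the model above. For the last row, this assumes polynomial-time subroutines for the underlying class.*

PROOF. We use a simple criterion for (D). Restrictions of extensions are extensions. So if every consistent labeling of $m$ points has fewer than $2^m$ difference sets, then (D) holds with $d=m-1$. The number of difference sets is at most the square of the number of extensions.

*Rankings and clusterings.* Transitivity is a condition on triples. Two new points can be inserted into a linear order or a partition together. A difference set is an interval in the first case, and a union of at most two clusters in the second.

*Circular rankings.* Place the items on a circle, with no two equal or antipodal. Let $u$ beat $v$ if $v$ lies less than half a turn clockwise from $u$. These are exactly the tournaments in which all in-neighborhoods and out-neighborhoods are transitive, which is a condition on four points. The tournament on a countable dense set without antipodes is homogeneous: every isomorphism between finite subtournaments extends to an automorphism (see Lachlan [1984]). Hence, for a fixed placement of $m$ points, every extension is realized on one of the $2m$ arcs between the points and their antipodes. This gives (A). It also gives at most $4m^2$ difference sets, which is less than $2^m$ for $m=9$.

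*Time points.* Each item is an increasing $k$-tuple of reals, and a label records all $k^2$ comparisons between two tuples. For $k=2$ these are the interval relations of Allen [1983]. A labeling is consistent exactly when it defines a weak order on all the coordinates, so $r=3$. New coordinates can be inserted into a weak order together, which gives (A). There are at most $(2km+1)^k$ extensions.

*Synchronization.* Items are elements $g_u$ of a group, and the label of $(u,v)$ is $g_u^{-1}g_v$. A labeling is consistent exactly when the product around every triangle is the identity. Every extension is realized by a group element, which gives (A). Two extensions differ everywhere or nowhere.

*Ultrametrics.* Locality is the ultrametric inequality. Given extensions $\tau,\tau'$ of a nonempty set $A$, place the new points at distance $\rho=\min_a\max(\tau(a),\tau'(a))$. If $a$ attains the minimum, then every $b\in A$ satisfies $\tau(b)\le\max(\tau(a),\tau'(a),\tau'(b))=\max(\rho,\tau'(b))$. The symmetric inequality also holds, and $\rho\le\max(\tau(b),\tau'(b))$. This proves (A). The difference set is $\{\tau<\rho\}\cup\{\tau'<\rho\}$, a union of at most two balls of $A$. There are fewer than $2m$ balls, and so at most $4m^2$ difference sets.

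*Tree metrics.* These are characterized by the four-point condition, and the minimal weighted tree realizing one is unique [Semple and Steel 2003, Chapter 7]. An extension attaches a segment, possibly of length zero, to a point of this tree. Attaching two segments proves (A). Let $x$ and $y$ be the attachment points. Then $\tau(a)-\tau'(a)$ is a strictly monotone function of the projection of $a$ to the path from $x$ to $y$. So a difference set is empty, is all of $A$, or is a union of at most two sides of edges. The tree has fewer than $2m$ edges. This leaves at most $16m^2$ difference sets, which is less than $2^m$ for $m=12$.

*Euclidean, spherical and hyperbolic distances.* A finite distance space embeds in $\mathbb R^k$, $\mathbb S^k$ or $\mathbb H^k$ if all its subsets of at most $k+3$ points do. In each space, an isometry between finite subsets extends to the whole space [Blumenthal 1953]. Points at distance zero may be identified first, since the conditions on triples give them equal distances to all other points. Hence (L) holds. Every extension is realized over any fixed embedding, which gives (A), and the subroutine can be implemented by computing coordinates.

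A difference set is the set where an affine function on $\mathbb R^k$ is nonzero. For the sphere and the hyperboloid, it is the set where a linear function on $\mathbb R^{k+1}$ is nonzero. The functions that isolate the single points of a shattered set are linearly independent, so $d\le k+1$.

*Clustered classes.* Start with an $(r_0,d_0)$-class $\mathcal C$, and add a label $\bot$ meaning "unrelated". A labeling is now consistent if the pairs not labeled $\bot$ form disjoint cliques, each of which belongs to $\mathcal C$. This can be checked on $\max(r_0,3)$ points at a time. If two new points join the same existing cluster, apply (A) inside it. Otherwise label their pair $\bot$.

A difference set is either a difference set of one cluster in $\mathcal C$, or a union of at most two whole clusters. A shattered set inside one cluster therefore has at most $d_0+1$ points. A shattered set that meets several clusters has at most two points. □

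## 7. The Role of the Hypotheses

Theorem 3.1 bounds $C^{OPT}$ by a constant times a packing of small inconsistent sets. Both (A) and (D) are needed for this conclusion.

THEOREM 7.1. *There are two classes with infinite label sets and $r=3$, one satisfying (L) and (A) and the other satisfying (L) and (D), for which $C^{OPT}$ can be $\Omega(n)$ times the maximum number of pair-disjoint inconsistent sets of at most three points.*

PROOF. In the first class, labels are finite sets of colors. A labeling is consistent if the pairs carrying each color form disjoint cliques. Properties (L) and (A) hold color by color.

Take points $x_1,y_1,\dots,x_q,y_q$. For each $i<j$, put a new color on exactly the pairs $x_ix_j$, $x_jy_i$ and $y_iy_j$. Every inconsistent triple contains one of the $q$ pairs $x_iy_i$, so every packing has size at most $q$. However, for each $i<j$, a solution must change one of the four pairs between $\{x_i,y_i\}$ and $\{x_j,y_j\}$. Thus $C^{OPT}\ge\binom q2$.

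In the second class, a label consists of an integer name for each endpoint and a bit. A labeling is consistent if

- each point has the same name in all its labels, and different points have different names;
- the bit is zero unless the two names are consecutive; and
- pairs named $(i,i+1)$ and $(i+1,i+2)$ have equal bits.

These are conditions on triples. Two extensions differ everywhere or on at most two points, so (D) holds with $d=3$.

Name $2q+1$ points consecutively. Give the first $q$ consecutive pairs bit 0 and the last $q$ bit 1. Exactly one triple is inconsistent. A solution either renames a point, which changes $2q$ pairs, or changes at least $q$ bits. □

## 8. Open Problems

—Can (D) be dropped when the label set is finite? Theorem 7.1 does not rule this out. A positive answer would cover every finite-label class with (L) and (A), including partial orders.

—What is the best value of $c(r,d)$? We have made no attempt to optimize it. Can it be polynomial in $r$ and $d$?

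—Is there an analogous theorem for labels on triples or quadruples? Our choice of anchors relies on the suspect data forming a graph.

—Which $(r,d)$-classes have approximation schemes? Ranking has one, and correlation clustering is APX-hard. Can the two cases be separated by a property of one-point extensions?
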